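# A converse bound for normal approximation in Wasserstein distance via Stein's method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bonis bounds the Wasserstein distance of order 2 between a measure $\nu$ on $\mathbb R^d$ and the standard Gaussian measure $\gamma$ by the conditional moments of couplings of $\nu$ with itself. We study the best value this bound can take. Whenever $W_2(\nu,\gamma)\le w\le 1/8$, with no other assumption on $\nu$, we show that some couplings make the bound at most $C_d\,w\sqrt{\log(1/w)}$. We also construct such measures for which every choice of couplings gives at least $c\,d^{1/4}w\sqrt{\log(1/w)}$. In fixed dimension, the worst-case loss of the bound is therefore exactly of order $\sqrt{\log(1/w)}$. As an application, we obtain a converse to steady-state diffusion approximation for the Ornstein–Uhlenbeck process, with a rate that is optimal in fixed dimension.

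## 1 Introduction

Let $X$ and $X'$ be two random variables with the same law $\nu$ on $\mathbb R^d$. If the step $X'-X$ has nearly the conditional moments of a short Ornstein–Uhlenbeck increment, then $\nu$ is nearly Gaussian. This principle is due to Stein [16] for exchangeable pairs, and Röllin [14] observed that equality in law can replace exchangeability. Building on work of Ledoux, Nourdin and Peccati [12], Bonis [1, 2] turned it into a bound on $W_2(\nu,\gamma)$ and deduced the rate $n^{-1/2}$ in the multidimensional Central Limit Theorem. His argument has since been developed by Fang and Koike [9], Zhang and Xie [17], and Fang, Su, Wang and Wang [10], among others.

These works start from a coupling supplied by the structure of $\nu$, for instance by resampling one term of a sum. They do not say how much is lost by reasoning on conditional moments. The loss could be large: a measure close to $\gamma$ may be singular, with holes and clusters at all scales, and a coupling has to preserve it exactly.

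The closest results we know in the reverse direction concern other quantities. Gorham, Duncan, Vollmer and Mackey [11] bound a Stein discrepancy, defined as a supremum over test functions, in terms of Wasserstein distances. This produces no pair $(X,X')$. Courtade, Fathi and Pananjady [7] construct Stein kernels under a Poincaré inequality, which excludes discrete measures. Ross [15] compares exchangeable pairs with different step sizes in particular models. To our knowledge, no converse to the bound of [1, 2] is available.

Let $\mathcal B(\nu)$ be the infimum of this bound over all couplings. In Theorem 3, we prove that every $\nu\neq\gamma$ with finite second moment satisfies

$$W_2(\nu,\gamma)\le\mathcal B(\nu)\le C_d\,W_2(\nu,\gamma)\sqrt{\log\big(e+1/W_2(\nu,\gamma)\big)},$$

the first inequality being that of [2]. Hence, in fixed dimension, no argument can improve on the optimized bound by more than the square root of a logarithm, for any measure. In Theorem 4, we construct measures for which this factor is lost, together with a factor $d^{1/4}$. Finally, Corollary 7 shows that every measure close to $\gamma$ in $W_2$ is the exact invariant measure of a Markov chain whose moments are close to those of the Ornstein–Uhlenbeck generator.

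Our couplings are built from the optimal transport map, so these are existence results. The couplings need not be exchangeable, and we do not determine the growth of $C_d$ beyond the lower bound $c\,d^{1/4}$.

## 2 Notations

We write $|\cdot|$ for Euclidean and Hilbert–Schmidt norms, $\|\cdot\|$ for the norm of $L^2(\gamma)$, and $\gamma(y)$ for the Gaussian density. We set $\langle y\rangle=\max(1,|y|)$ and $\hat y=y/|y|$, where $\hat 0$ is any unit vector. The uniform probability measure on the unit sphere is $d\theta$, and $\partial_\theta=\theta\cdot\nabla_y$. Derivatives of Lipschitz functions are understood almost everywhere. A dyadic number is a number $2^{-j}$ with $j\ge0$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d$.

A *pair* for $\nu$ consists of two random variables $X,X'$ with law $\nu$ and a timestep $s>0$. Its moments are $M_k=s^{-1}\mathbb E[(X'-X)^{\otimes k}\mid X]$. For $\ell>0$, let

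$$S_\ell(X,X',s)=\mathbb E\Big[|M_1+X|^2+\frac{|M_2-2I_d|^2}{4\ell^2}+\sum_{k\ge3}\frac{|M_k|^2}{k\,k!\,\ell^{2k-2}}\Big].$$

We use Theorem 1 of [1] in its published form, Theorem 2 of [2], since the preprint prints different weights for $k\ge3$. It reads as follows. Let $\nu$ have a finite second moment and let $(X_t)_{t\ge0}$ be a process whose marginals all equal $\nu$. Suppose that on each compact subset of $(0,\infty)$ the function $t\mapsto\mathbb E\exp\big((1+\xi)|X_t-X_0|^2/(e^{2t}-1)\big)$ is bounded for some $\xi>0$. Then, for every $s>0$,

$$W_2(\nu,\gamma)\le\int_0^\infty e^{-t}\,S_{\sqrt{e^{2t}-1}}(X_0,X_t,s)^{1/2}\,dt.\tag{1}$$

We denote by $\mathcal B(\nu)$ the infimum of the right-hand side over all such processes and all $s$. In the variable $\ell=\sqrt{e^{2t}-1}$, the measure $e^{-t}dt$ becomes $\ell(1+\ell^2)^{-3/2}d\ell$. Finally, $D_\ell$ is the infimum of $S_\ell^{1/2}$ over the pairs for $\nu$ with $|X'-X|\le1$.

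## 3 The approach

Suppose $W_2(\nu,\gamma)\le w$. By Brenier's theorem [5], there is a finite convex function $|y|^2/2+v(y)$ whose gradient transports $\gamma$ optimally to $\nu$. Let $T$ be a Borel selection of its subdifferential and $u(y)=Ty-y$. Then $u=\nabla v$ almost everywhere, $\|u\|\le w$, and

$$(u(y)-u(z))\cdot(y-z)\ge-|y-z|^2\qquad\text{for all }y,z.\tag{2}$$

### 3.1 Fluxes and duality

We look for pairs of the form $(TY,TY')$. Call *flux* a nonnegative measure $J$ on $\mathbb R^d\times\mathbb R^d$, carried by $\{|Ty'-Ty|\le1\}$, whose two marginals are equal and bounded by a multiple of $\gamma$. Fluxes form a convex cone, which allows us to argue by duality.

A *test field* at scale $\ell$ is a sequence $(F_k)_{k\ge1}$ of Borel fields of symmetric $k$-tensors such that $\|N\|\le1$, where

$$N(y)^2=\sum_{k\ge1}\frac{k\,\ell^{2k-2}}{k!}|F_k(y)|^2.$$

We set

$$F_y(z)=\sum_{k\ge1}\frac{\langle F_k(y),z^{\otimes k}\rangle}{k!},\qquad \Lambda(y)=\operatorname{tr}F_2(y)-Ty\cdot F_1(y).$$

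The test field is *positive* if $\int F_y(Ty'-Ty)\,dJ\ge0$ for every flux $J$.

**Lemma 1.** *We have $D_\ell\le\sup\big(-\int\Lambda\,d\gamma\big)$, where the supremum runs over the positive test fields at scale $\ell$.*

*Proof.* Let $J=\gamma(dy)J(y,dy')$ be a flux and $M^J_k(y)=\int(Ty'-Ty)^{\otimes k}J(y,dy')$. For small $s$, adding a measure on the diagonal to $sJ$ gives the law of a couple $(Y,Y')$ with marginals $\gamma$. The pair $(TY,TY',s)$ has moments $\mathbb E[M_k^J(Y)\mid TY]$.

By Jensen's inequality, $D_\ell$ is thus at most the distance from $(-T,2I_d,0,\dots)$ to the cone of sequences $(M_k^J)$, in the Hilbert space with squared norm $\sum_k\|M_k\|^2/(k\,k!\,\ell^{2k-2})$. Test fields form the unit ball of its dual for the pairing $\sum_k\int\langle F_k,M_k\rangle\,d\gamma/k!$. The dual formula for the distance to a convex cone gives the result. □

### 3.2 The converse bound

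The test fields will be controlled in three steps. We first write down a jump process which preserves $\gamma$ and whose action on cubic polynomials is explicit. Its jumps are locally much longer than $|u|$. We then modify its rates so that, away from the region where $u$ is large, applying $T$ causes no error on cubic polynomials. In the remaining region, we switch the process off and compensate for the missing drift by jumps towards the origin. This leads to the following estimates, proved in Section 6.

**Proposition 2.** *Suppose $W_2(\nu,\gamma)\le w$ with $0<w\le1/8$, and let $R=4\sqrt{\log(1/w)}$. Then*

$$\sum_{\ell\le1/R,\ \ell\text{ dyadic}}(\ell^2D_\ell)^2\le Cw^2,\qquad\text{and}\qquad D_\ell\le\frac{CRw}{\ell}\quad\text{for }\frac1R<\ell\le1.$$

The distance thus controls the sum of the squares of the contributions of the small scales, whereas (1) adds the contributions themselves. This accounts for the square root in our main result.

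**Theorem 3.** *For every $d\ge1$ there is a constant $C_d$ such that, for every $w>0$ and every probability measure $\nu$ on $\mathbb R^d$ with $W_2(\nu,\gamma)\le w$,*

$$\mathcal B(\nu)\le C_d\,w\sqrt{\log(e+1/w)}.$$

*Proof.* The trivial pair $X'=X$ has $S_\ell^{1/2}\le\sqrt d+w+\sqrt d/\ell$. This settles the case $w>1/8$.

Otherwise, let $\ell_0\in[w,2w)$ be dyadic. We use the trivial pair at the scales below $\ell_0$, at a cost of at most $Cw$. For each dyadic $\ell\in[\ell_0,1]$, choose a pair with steps bounded by 1 and $S_\ell^{1/2}\le D_\ell+w$. We use it at the scales in $[\ell,2\ell)$, or in $[1,\infty)$ if $\ell=1$.

Performing a step only with an independent probability $q$, and replacing $s$ by $qs$, leaves the moments unchanged. Our finitely many pairs can therefore be given a common timestep. Drawing them independently given $X_0$ defines a process to which (1) applies. Since $S_\ell$ is nonincreasing in $\ell$,

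$$\mathcal B(\nu)\le Cw+C\sum_{\ell_0\le\ell\le1,\ \ell\text{ dyadic}}\ell^2D_\ell .$$

By Proposition 2 and the Cauchy–Schwarz inequality, the terms with $\ell\le1/R$ contribute at most $Cw\sqrt{\log(1/w)}$. The others contribute at most $CRw\sum\ell\le CRw$. □

## 4 Optimality of the logarithmic factor

A chain can only leave an isolated atom by a long jump, so at such an atom either its variance is too small or its fourth moment is large. We place isolated atoms at many scales at once.

**Theorem 4.** *There is a universal constant $c>0$ such that, for every $d\ge1$ and $0<w\le1/8$, some probability measure $\nu$ on $\mathbb R^d$ satisfies*

$$W_2(\nu,\gamma)\le w\qquad\text{and}\qquad\mathcal B(\nu)\ge c\,d^{1/4}\,w\sqrt{\log(1/w)}.$$

*Proof.* All constants in this proof are universal. Let $n=\lfloor\log_8(1/w)\rfloor$ and $h_j=2^jw/\sqrt{5n}$ for $1\le j\le n$, so that $h_j\le4^{-j}$. Choose disjoint open subintervals of $(0,1)$ of lengths $3\cdot4^{-j}$, and let $I_j$ be their closed middle thirds. Let $Z_j$ be a maximal $h_j$-separated subset of the slab $I_j\times\mathbb R^{d-1}$.

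Move each point at distance less than $h_j$ from the $j$-th slab to a nearest point of $Z_j$, and leave all other points fixed. Let $\nu$ be the image of $\gamma$. Then

$$W_2(\nu,\gamma)^2\le\sum_{j=1}^n\frac{3\cdot4^{-j}}{\sqrt{2\pi}}(2h_j)^2\le w^2,\qquad\nu(Z_j)\ge c\,4^{-j}.$$

Each point of $Z_j$ is at distance at least $h_j$ from the rest of the support of $\nu$. For any pair, on the event $X\in Z_j$, we thus have

$$d\,|M_4|\ge\langle M_4,I_d\otimes I_d\rangle\ge h_j^2\operatorname{tr}M_2.$$

If $\operatorname{tr}M_2\le d$, then $|M_2-2I_d|^2\ge d$. Otherwise $|M_4|\ge h_j^2$. In both cases, for $\ell\le\ell_j:=h_jd^{-1/4}$, the quantity under the expectation in $S_\ell$ is at least $d/(96\ell^2)$. Hence $S_\ell^{1/2}\ge c\,2^{-j}\sqrt d/\ell$ for $\ell\le\ell_j$.

Each of the $n$ disjoint intervals $(\ell_j/2,\ell_j]\subset(0,1]$ therefore contributes at least $c\,2^{-j}\sqrt d\,\ell_j\ge c\,d^{1/4}w/\sqrt n$ to (1). □

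*Remark 5.* Projecting $\gamma$ on a single maximal $d^{1/4}$-separated subset of $\mathbb R^d$ gives, by the same argument, $W_2(\nu,\gamma)\le d^{1/4}$ and $\mathcal B(\nu)\ge c\sqrt d$ with $c$ universal. For this measure, no coupling improves on $X'=X$ by more than a constant factor.

## 5 Applications

### 5.1 Lower bounds on the Wasserstein distance

When $0<W_2(\nu,\gamma)\le1$, Theorem 3 gives $\mathcal B(\nu)\le C\,W_2(\nu,\gamma)^{1/2}$. We may therefore replace $W_2(\nu,\gamma)$ by $\mathcal B(\nu)$ inside the logarithm, which turns the optimized bound into a two-sided estimate.

**Corollary 6.** *For every probability measure $\nu\ne\gamma$ on $\mathbb R^d$ with finite second moment,*

$$\frac{c_d\,\mathcal B(\nu)}{\sqrt{\log(e+1/\mathcal B(\nu))}}\le W_2(\nu,\gamma)\le\mathcal B(\nu).$$

In particular, suppose a Central Limit Theorem holds in fixed dimension with $W_2(\nu_n,\gamma)=O(n^{-\beta})$ for some $\beta>0$. Whatever the dependence between the summands, there are couplings for which (1) gives $O(n^{-\beta}\sqrt{\log n})$.

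### 5.2 Diffusion approximation

The steady-state results of [1, 3] pass from the moments of a Markov chain to its invariant measure. For the Ornstein–Uhlenbeck process, we can go in the other direction.

**Corollary 7.** *If $W_2(\nu,\gamma)\le w$ with $0<w\le1/8$, then $\nu$ is invariant for a Markov chain with steps bounded by 1 whose moments satisfy, for some timestep $s$,*

$$\mathbb E\big[|M_1+X|^2+|M_2-2I_d|^2+|M_3|^2+|M_4|^2\big]^{1/2}\le C_d\,w\sqrt{\log(1/w)}.$$

*As $w\to0$, this order is optimal, even if only the first two terms are kept.*

*Proof.* The bound is Proposition 2 with $\ell=1$. For optimality, choose $a$ with $\gamma(y_1>a)=w^2/2$, so that $a\sim2\sqrt{\log(1/w)}$. Obtain $\nu$ from $\gamma$ by replacing $y_1$ with $a+1$ whenever $y_1>a$. For a standard normal $Z$ we have $\mathbb E[(Z-a-1)^2\mid Z>a]\le2$, hence $W_2(\nu,\gamma)\le w$.

When the first coordinate of $X$ equals $a+1$, the first coordinate $z$ of any step is either $0$ or at most $-1$, so $z+z^2\ge0$. Thus $(M_1+X)_1+(M_2-2I_d)_{11}\ge a-1$ on an event of probability $w^2/2$. □

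## 6 Proofs

It remains to prove Proposition 2. We keep the notations of Section 3, and fix $\alpha=1/100$ and $0<\ell\le1$. A parameter $\varepsilon\in(0,\alpha/2]$ will be chosen depending only on $d$. Constants may depend on $\varepsilon$ in Sections 6.1 and 6.4, but not in Sections 6.2 and 6.3. The choice of $R$ ensures that

$$\int_{|y|\ge R-1}\langle y\rangle^2\,d\gamma\le Cw^2.\tag{3}$$

### 6.1 The region where the displacement is small

The first lemma is a local form of the known $L^\infty$ estimate for monotone maps, see [4].

**Lemma 8.** *There is an $\varepsilon^3$-Lipschitz function $h\ge w$ such that $h\ge\bar u:=\min(|u|,1/\langle y\rangle)$ everywhere and $\|h\|\le Cw$.*

*Proof.* Set $h(y)=w+\sup_z(\bar u(z)-\varepsilon^3|y-z|)$. Only the norm needs to be checked. Suppose $\lambda:=\bar u(z)>\varepsilon^3|y-z|$, and let $e$ be the direction of $u(z)$. For $z'\in B(z+\lambda e/4,\lambda/8)$, the direction $e'$ of $z'-z$ satisfies $e\cdot e'\ge\sqrt3/2$. By (2),

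$$u(z')\cdot e'\ge\frac{\sqrt3}2\lambda-\frac38\lambda\ge\frac\lambda4.$$

This ball lies in $B(y,2\lambda/\varepsilon^3)$, whose radius is at most $C/\langle y\rangle$. Hence $h(y)-w$ is at most $C$ times the supremum of the averages of $|u|$ on the balls $B(y,t)$ with $t\le C/\langle y\rangle$.

This local maximal operator is bounded on $L^2(\gamma)$. Indeed, cover $\mathbb R^d$ by balls $B(z_i,1/\langle z_i\rangle)$ whose dilates by a fixed factor have bounded overlap. On each dilate $\gamma$ is comparable to a constant, and the Hardy–Littlewood theorem applies. □

Let $m(y)=\max(|y|,1/\ell)$, and let $d_m$ be the distance associated with the length element $m(y)|dy|$. Define

$$\Omega=\{|y|<R,\ hm<\varepsilon^3\},\qquad\psi=e^{-\frac34d_m(\cdot,\Omega^c)},\qquad\chi=1-\psi,\qquad\Psi=1-\chi^3.$$

On $\Omega$ we have $h<1/\langle y\rangle$, and therefore $|u|\le h$. Since $\Psi=\psi(1+\chi+\chi^2)\ge3\chi^2\psi$,

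$$\psi\le\Psi\le3\psi,\qquad|\nabla\psi|\le\tfrac34m\psi,\qquad|\nabla\Psi|\le\tfrac34m\Psi.\tag{4}$$

**Lemma 9.** *We have $\|\psi\|^2\le Cw^2+C\gamma(|y|<R,\ hm\ge\varepsilon^3/2)$.*

*Proof.* Let $(z_i)$ be a maximal subset of $\Omega^c$ that is 1-separated for $d_m$. Then $\psi^2\le C\sum_ie^{-\frac32d_m(\cdot,z_i)}$. Since $|\nabla\log\gamma|\le m$, we have $\gamma(y)\le\gamma(z)e^{d_m(y,z)}$.

We also have $d_m(y,z)\ge m(z)|y-z|/4$. This is clear if $m(z)=1/\ell$, and otherwise follows from $d_m(y,z)\ge\int_0^{|y-z|}\big||z|-t\big|\,dt$. Therefore

$$\|\psi\|^2\le C\sum_i\gamma(z_i)m(z_i)^{-d}\le C\sum_i\gamma(B_i),\qquad B_i=B\Big(z_i,\frac{\varepsilon^3}{4m(z_i)}\Big).$$

The balls $B_i$ are disjoint. Each lies in $\{hm\ge\varepsilon^3/2\}$ or in $\{|y|\ge R-1\}$, and (3) concludes the proof. □

### 6.2 A one-sided Hardy inequality

The next lemma is the dual form of the jumps towards the origin.

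**Lemma 10.** *Let $p$ be a vector field and $V\in L^2(\gamma)$. Suppose $|p|\le V$ and, for almost every $(y,y')$,*

$$(p(y)-p(y'))\cdot(Ty-Ty')\le(V(y)+V(y'))\,|Ty-Ty'|^2.\tag{5}$$

*Then*

$$\int\Psi\,\big(y\cdot p+\tfrac45|y||p|\big)_+\,d\gamma\le C(\|\Psi\|+Rw)\|V\|.$$

*Proof.* For $j\ge0$, put

$$c_j=\frac{9-2^{-j}}{10},\qquad\tau_j=c_{j+1}-c_j=\frac{2^{-j}}{20},\qquad q_j=(\hat y\cdot p+c_j|p|)_+,\qquad Q_j=|y|q_j.$$

We have to bound $\int\Psi Q_0\,d\gamma$. Let $\tilde u=\min(|u|,1)$ and $\xi=|y|\tilde u$. By (3), $\|\xi\|\le CRw$.

*Averaging operators.* For $i\ge0$, let $L_i=2^i/|y|$. If $L_i\le\tau_j/100$, let $\mathcal A_{ij}f(y)$ be the Lebesgue average of $f$ on

$$B_{ij}(y)=B\Big(y-L_i\big(\hat y+(c_j+\tau_j/2)\,\hat p(y)\big),\ \tau_jL_i/8\Big).$$

Otherwise set $\mathcal A_{ij}f(y)=0$. In the first case $|y|\ge1$, and every $y'\in B_{ij}(y)$ satisfies $|(y-y')/L_i-\hat y|\le9/10$. Consequently,

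$$|y-y'|\le2L_i,\qquad|y|/2\le|y'|\le|y|,\qquad|y'|^2\le|y|^2-2^i/10.$$

Thus $\gamma(y)\le e^{-2^i/20}\gamma(y')$. For given $y'$, the point $y$ lies within distance $2^{i+1}/|y'|$ of it. By Fubini's theorem, $\mathcal A_{ij}$ has norm at most $C\tau_j^{-d}e^{-2^i/20}$ on $L^1(\gamma)$. By Jensen's inequality, its norm on $L^2(\gamma)$ is at most the square root of this number. We can therefore fix $i_0=i_0(d)$ such that, for every $j$, the operator

$$\mathcal A_j=\sum_{i\ge i_0+j}2^i\mathcal A_{ij}$$

has norm at most $1/32$ on both spaces.

*A recursion.* Given $y$, take the least $i\ge i_0+j$ for which $L=L_i$ satisfies $\tau_jL\ge32(\tilde u+\mathcal A_j\tilde u)(y)$. Since $|y|\mathcal A_j\tilde u\le2\mathcal A_j\xi$,

$$|y|L/\tau_j\le C4^j(1+\xi+\mathcal A_j\xi).$$

If $L>\tau_j/100$, we simply use $q_j\le2V\le200LV/\tau_j$.

Otherwise, by Markov's inequality, at least half of the points $y'\in B_{ij}(y)$ satisfy $|u(y')|\le\tau_jL/16$. The point $y$ satisfies the same bound. For these $y'$,

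$$e:=\frac{Ty-Ty'}L=\hat y+(c_j+\tau_j/2)\,\hat p(y)+\zeta,\qquad|\zeta|\le\tau_j/4.$$

It follows that $p(y)\cdot e\ge\hat y\cdot p(y)+c_j|p(y)|$. Moreover, $|\hat y-\hat y'|\le4L/|y|\le\tau_j/4$, so $|e-\hat y'|\le c_{j+1}$ and $p(y')\cdot e\le q_{j+1}(y')$. Now (5) gives

$$q_j(y)\le q_{j+1}(y')+4L(V(y)+V(y')).$$

We average over these $y'$ and multiply by $|y|$. In both cases we obtain, almost everywhere,

$$Q_j\le C4^j(1+\xi+\mathcal A_j\xi)V+8\mathcal A_jV+4\mathcal A_jQ_{j+1}.$$

*Conclusion.* Let $\mu=\|\Psi\|+\|\xi\|$, and let $\|f\|_*$ be the infimum of $\|f_1\|_{L^1(\gamma)}+\mu\|f_2\|$ over nonnegative $f_1,f_2$ with $|f|\le f_1+f_2$. The recursion yields

$$\|Q_j\|_*\le C4^j\mu\|V\|+\tfrac18\|Q_{j+1}\|_*.$$

The numbers $\|Q_j\|_*$ are bounded, because $Q_j\le2|y|V\in L^1(\gamma)$. Iterating gives $\|Q_0\|_*\le C\mu\|V\|$. Finally, $0\le\Psi\le1$ implies $\int\Psi Q_0\,d\gamma\le\|Q_0\|_*$. □

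### 6.3 Construction of the flux

The construction uses a local scale $r(y)$, a Borel function $\rho(y,\theta)$ giving the jump length in direction $\theta$, a vector field $b$ and a function $g$. For a constant $C_0$ depending only on $d$, we require the following.

**(H1)** The functions $r$ and $\rho(\cdot,\theta)$ are $\alpha$-Lipschitz and, on $\Omega$,

$$\max\Big(\frac h\varepsilon,\frac{\alpha\psi}{4m}\Big)\le r\le\rho\le\frac\alpha m,\qquad\int\rho^2\,d\theta\le C_0r^2.$$

**(H2)** Both $b$ and $g$ are Lipschitz, vanish where $\chi\le1/2$, and satisfy

$$|b|+|\nabla g|\le C_0\varepsilon r,\qquad|\nabla b|\le C_0\varepsilon,\qquad|g|\le C_0\varepsilon r^2.$$

**Proposition 11.** *If $\varepsilon$ is small enough in terms of $d$ and $C_0$, then (H1) and (H2) imply*

$$D_\ell\le C\Big(\frac{Rw+\|\psi\|}\ell+\|\mathcal E\|\Big),$$

*where $\mathcal E=0$ outside $\Omega$ and, on $\Omega$,*

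$$\mathcal E=\frac{|\nabla b|+R|b|}\ell+\frac1{\ell^2}\Big(|u-b-\nabla g|+\int\rho\,|\partial_\theta\rho|\,d\theta+mr^2\Big).$$

*Proof.* Let $\sigma=\chi\rho$. It is $2\alpha$-Lipschitz in $y$ and vanishes outside $\Omega$, so $B(y,\sigma(y,\theta))\subset\Omega$ for $y\in\Omega$. On this ball, $\chi$ differs from $\chi(y)$ by at most $\alpha$, and $\gamma$, $m$ and $\rho(\cdot,\theta)$ stay within a factor $1.1$ of their values at $y$. Recall also that $|u|\le\varepsilon r$ on $\Omega$.

**Step 1: an explicit flux.** Let $\varphi$ be a smooth even probability density supported in $(-1/2,1/2)$, and $\varphi_\rho(t)=\varphi(t/\rho)/\rho$. On $\Omega$, set

$$A=\frac{3d\,\gamma}{\rho^3},\qquad\beta(y,\theta,t)=\frac{d(d+2)}3\,\gamma\,\big((b\cdot\theta)\varphi_\rho''(t)-g\,\varphi_\rho'''(t)\big).$$

For smooth $f$, define

$$\Phi_\theta f(y)=\int\big(A\operatorname{sgn}(t)(\sigma-|t|)_++\beta\big)f(y+t\theta)\,dt$$

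on $\Omega$, and extend it by zero. This function is Lipschitz and compactly supported. Differentiating, and integrating by parts in $t$, we find

$$\partial_\theta\Phi_\theta f(y)=\int\kappa(y,\theta,t)\big(f(y+t\theta)-f(y)\big)\,dt,$$

$$\kappa=1_{|t|<\sigma}\Big(A+\operatorname{sgn}(t)\,\partial_\theta\big[A(\sigma-|t|)\big]\Big)+\partial_\theta\beta-\partial_t\beta.$$

Here we used that all terms of $\kappa$ except the first have zero integral in $t$.

By (H1), the term containing $\operatorname{sgn}(t)$ is at most $6\alpha A$ in absolute value. By (H2), the terms containing $\beta$ are at most $C\varepsilon A$, and they vanish unless $|t|<\rho/2\le\sigma$. For small $\varepsilon$, we thus have $A/2\le\kappa\le2A$ on $\{|t|<\sigma\}$.

Let $K$ be the image of $\kappa\,dy\,d\theta\,dt$ under $(y,\theta,t)\mapsto(y,y+t\theta)$. Its marginals agree, since $\int\partial_\theta\Phi_\theta f\,dy=0$. They are bounded by a multiple of $\gamma$, since $\rho\ge w$ on $\Omega$. Finally, $|Ty'-Ty|\le2\rho\le\ell$ along its jumps. Hence $K$ is a flux.

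Write $\mathcal Kf=\gamma^{-1}\int\partial_\theta\Phi_\theta f\,d\theta$ for its generator. For a polynomial $P$ of degree at most 3,

$$\frac{\Phi_\theta P}\gamma=d\chi^3\partial_\theta P+\frac d{20}\chi^5\rho^2\partial_\theta^3P+\frac{d(d+2)}3\big((b\cdot\theta)\partial_\theta^2P+g\,\partial_\theta^3P\big).$$

We have $\int\theta^{\otimes2}d\theta=I_d/d$ and $\int(z\cdot\theta)\partial_\theta^3P\,d\theta=\frac3{d(d+2)}z\cdot\nabla\Delta P$. Therefore

$$\mathcal KP=(1-\Psi)(\Delta P-y\cdot\nabla P)-\nabla\Psi\cdot\nabla P+(b+\nabla g)\cdot\nabla\Delta P+\mathrm{Rem},\tag{6}$$

where the remainder vanishes outside $\Omega$ and

$$|\mathrm{Rem}|\le C(|\nabla b|+R|b|)|\nabla^2P|+C\Big(\int\rho|\partial_\theta\rho|\,d\theta+mr^2\Big)|\nabla^3P|.$$

**Step 2: an inequality for fields of polynomials.** Split $K=K'+K''$, where $K'$ is the restriction of $K$ to $\{\chi(y)\ge3/4\}$. Let $(P_y)$ be any Borel field of polynomials of degree at most 3 whose coefficients are square integrable on $\Omega$. Set

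$$\delta(y,y')=(P_{y'}-P_y)(Ty'),\qquad\delta_0(y,y')=(P_{y'}-P_y)(y').$$

We claim that, for small $\varepsilon$,

$$\int|\delta-\delta_0|\,dK'\le\int|\delta|\,dK.\tag{7}$$

For $y\in\Omega$, let $o(y)=\iint_{|t|<\sigma}|\delta(y,y+t\theta)|\,\rho^{-3}\,dt\,d\theta$. Then $\int_\Omega o\,d\gamma\le C\int|\delta|\,dK$. When $\chi(y)\ge1/2$, consider

$$U_y=\{y+t\theta:\ 0<t<r(y)/2,\ \rho(y,\theta)\le C_1r(y)\}.$$

By (H1) and Markov's inequality, $U_y$ fills $B(y,r(y)/2)$ up to a proportion $C_0/C_1^2$. Fix $C_1$ so large that $U_y\cap U_z$ fills half of $B(y,r(y)/4)$ whenever $|y-z|\le r(y)/10$ and $\chi(y),\chi(z)\ge1/2$. In polar coordinates,

$$\int_{U_y}|\delta(y,x)|\,dx\le Cr(y)^{d+2}o(y).$$

For such $y$ and $z$, write $Q=P_z-P_y$, $r=r(y)$, $U=U_y\cap U_z\cap B(y,r/4)$ and $[Q]=\sum_{k=0}^3r^k|\nabla^kQ(y)|$. The sublevel sets of normalized cubic polynomials have uniformly small measure in the unit ball, by compactness. Hence $[Q]\le Cr^{-d}\int_U|Q|$.

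On $U$ we have $Q(Tx)=\delta(y,x)-\delta(z,x)$ and $|Q(Tx)-Q(x)|\le C\varepsilon[Q]$. Absorbing this error gives

$$\sum_{k=0}^3r^k|\nabla^k(P_z-P_y)(y)|\le Cr^2(o(y)+o(z)).\tag{8}$$

Now consider a jump $y'=y+t\theta$ of $K'$, and write $\rho=\rho(y,\theta)$. On the segment $[y,y']$ we have $\chi\ge1/2$ and $r\le1.1\rho$. Cut the segment into consecutive intervals, each of length $1/30$ times the value of $r$ at its initial point, and a shorter final piece. In each complete interval, choose a point where $o$ does not exceed its average on that interval.

Together with $y$ and $y'$, these points form a chain, and (8) applies to any two consecutive points $z,z'$. It gives $|\nabla(P_{z'}-P_z)|\le C\rho^2(o(z)+o(z'))/r(z)$ on $[y',Ty']$. Summing along the chain and using $|u(y')|\le2\varepsilon\rho$, we obtain

$$|\delta-\delta_0|(y,y')\le C\varepsilon\rho^3\Big(\frac{o(y)}{r(y)}+\frac{o(y')}{r(y')}+\int_{[y,y']}\frac o{r^2}\Big).$$

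We integrate against $\kappa\le C\gamma\rho^{-3}1_{|t|<\sigma}$, first along each line of direction $\theta$. For a given endpoint, $t$ ranges over a set of length at most $C\rho$. The couples $(y,t)$ whose segment contains a given point $z$ of the line have measure at most $C\rho(z,\theta)^2$. Thus

$$\int|\delta-\delta_0|\,dK'\le C\varepsilon\int_\Omega o\int\Big(\frac\rho r+\frac{\rho^2}{r^2}\Big)d\theta\,d\gamma\le C\varepsilon\int|\delta|\,dK,$$

by (H1). This proves (7).

**Step 3: correcting the rates.** We use the Hahn–Banach theorem in the way it is used to obtain positive quadrature weights from sampling inequalities [13]. As the field $(P_y)$ varies, the functions $\delta$ form a subspace of $L^1(K)$. By (7), the linear form $\delta\mapsto\int(\delta_0-\delta)\,dK'$ is well defined on this subspace and has norm at most 1. It is therefore represented by a function $\lambda$ with $|\lambda|\le1$. The measure $J=(1+\lambda)K$ satisfies $0\le J\le2K$ and

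$$\int\delta\,dJ=\int\delta_0\,dK+\int(\delta-\delta_0)\,dK''.\tag{9}$$

For constant polynomials $P_y\equiv f(y)$, both $\delta$ and $\delta_0$ equal $f(y')-f(y)$. Then (9) shows that the marginals of $J$ agree, so $J$ is a flux.

**Step 4: testing.** Let $F$ be a positive test field, let $p=F_1$, and take

$$P_y(x)=\sum_{k=1}^3\frac1{k!}\langle F_k(y),(x-Ty)^{\otimes k}\rangle.$$

We have $|F_k|\le CN\ell^{1-k}$ for $k\le3$. For $|z|\le\ell$, the Cauchy–Schwarz inequality gives

$$|F_y(z)-p(y)\cdot z|\le\frac{CN|z|^2}\ell,\qquad|F_y(z)-P_y(Ty+z)|\le\frac{CN|z|^4}{\ell^3}.\tag{10}$$

For this field, $\delta(y,y')=-P_y(Ty')$. Since the marginals of $K$ agree, $\int\delta_0\,dK=-\int(\mathcal KP_y)(y)\,d\gamma$. Positivity of $F$ against $J$, together with (9) and (10), yields

$$0\le\int(\mathcal KP_y)(y)\,d\gamma+\int|\delta-\delta_0|\,dK''+C\int_\Omega\frac{r^2}{\ell^3}N\,d\gamma.\tag{11}$$

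The last term is at most $C\|\mathcal E\|$, because $m\ge1/\ell$.

At both ends of a jump of $K''$ we have $\psi\ge1/5$, so $r$ and $\rho$ are comparable to $1/m$ by (H1). Both marginals of $K''$ are thus bounded by $Cm^2\Psi\gamma$. Moreover, $|u(y')|\le\varepsilon/m$. On $[y',Ty']$ we have $|\nabla P_y|\le|p(y)|+CN(y)/(m\ell)$, and likewise for $P_{y'}$. Hence

$$\int|\delta-\delta_0|\,dK''\le C\varepsilon\int\Psi\Big(m|p|+\frac N\ell\Big)d\gamma.$$

For the first term of (11), note that

$$\Lambda(y)=\Delta P_y(y)+u\cdot\nabla\Delta P_y-(y+u)\cdot p,$$

and that $|\nabla P_y(y)-p|\le CN|u|/\ell$ and $m|u|\le1$ on $\Omega$. From (6) we get, almost everywhere on $\mathbb R^d$,

$$\big|(\mathcal KP_y)(y)-\Lambda-(\Psi y-\nabla\Psi)\cdot p\big|\le CN\Big(\mathcal E+\frac{\psi+R|u|}\ell\Big).$$

We insert these estimates in (11) and use (4). If $\varepsilon$ is so small that $3/4+C\varepsilon\le4/5$, then

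$$-\int\Lambda\,d\gamma\le\int\Psi\big(y\cdot p+\tfrac45m|p|\big)d\gamma+C\Big(\|\mathcal E\|+\frac{\|\psi\|+Rw}\ell\Big).\tag{12}$$

The region $|y|\le1/\ell$ contributes at most $C\|\psi\|/\ell$ to the integral on the right. Elsewhere $m=|y|$, and we use Lemma 10.

To check its hypothesis, observe that the restriction of $\gamma\otimes\gamma$ to any symmetric Borel subset of $\{|Ty'-Ty|\le\ell\}$ is a flux. Therefore

$$F_y(Ty'-Ty)+F_{y'}(Ty-Ty')\ge0$$

for almost every couple with $|Ty'-Ty|\le\ell$. By (10), these couples satisfy (5) with $V=CN/\ell$. The other couples satisfy (5) because $|p|\le N$. Lemma 10 thus bounds the rest of the integral in (12) by $C(\|\psi\|+Rw)/\ell$, and Lemma 1 concludes the proof. □

### 6.4 Proof of Proposition 2

We verify (H1) and (H2) with a constant $C_0$ that does not depend on $\varepsilon$. We may then fix $\varepsilon$ as in Proposition 11.

#### 6.4.1 Large scales

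Let $1/R<\ell\le1$. Take $b=0$, $g=0$ and

$$r=\rho=\frac h\varepsilon+\frac{\alpha\psi}{4m}.$$

The hypotheses follow from (4) and the definition of $\Omega$. Moreover,

$$\mathcal E\le\frac{Cr}{\ell^2}\le\frac{C(Rh+\psi)}\ell.$$

Since $m\le R$ on $\{|y|<R\}$, Lemmas 8 and 9 and Markov's inequality give $\|\psi\|\le CRw$. Hence $D_\ell\le CRw/\ell$.

#### 6.4.2 Small scales

Let $\ell\le1/R$, so that $m=1/\ell$ on $\Omega$. The previous choice would only give $\ell^2D_\ell\le Cw$, and so a full logarithm in Theorem 3. We now use $b$ and $g$ to cancel $u$, and we make $\rho(\cdot,\theta)$ nearly constant in the direction $\theta$. The argument combines a square function estimate of the kind used by Dorronsoro [8] with a majorant modelled on $A_1$ weights [6].

**Decomposition of $u$.** Within distance $2\ell$ of $\Omega$ we have $m\le2/\ell$ and $h\le3\varepsilon^3\ell$, and hence $|u|\le h$. Let $\eta$ be a smooth even probability density supported in $B(0,1/2)$, and $\eta_s=s^{-d}\eta(\cdot/s)$. Set

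$$v_s=\eta_s*\eta_s*v,\qquad u_s=\nabla v_s,\qquad\omega_s(y)=\int\eta(x)\,x\cdot u(y-sx)\,dx.$$

Then $\partial_sv_s=-2\eta_s*\omega_s$. Writing $\|\cdot\|_R$ for the $L^2(\gamma)$ norm on $B(0,R+1)$, we have

$$\int_0^{1/R}\|\omega_s\|_R^2\,\frac{ds}s+\sum_{\ell\le1/R,\ \ell\text{ dyadic}}\|\ell\nabla u_\ell\|_R^2+\sup_{\ell\le1/R}\|u_\ell\|_R^2\le Cw^2.\tag{13}$$

Indeed, $\omega_s$ and $\ell\nabla u_\ell$ are convolutions of $u$ with dilates of smooth compactly supported kernels of mean zero. For Lebesgue measure, the corresponding estimate follows from Plancherel's theorem. To obtain (13), cover $B(0,R+1)$ by a grid of cubes of side $1/R$. On each tripled cube $\gamma$ is comparable to a constant, so we can apply the Lebesgue estimate to the restriction of $u$ and sum.

**The jump lengths.** Let $a=\min(d,3/2)$, and let $\Omega_1$ be the $\ell$-neighborhood of $\Omega$. For a large constant $\Gamma=\Gamma(d,\varepsilon)$, define

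$$G(x)=|x|^{a-d}e^{-3|x|/\ell},\qquad f=\Gamma\,1_{\Omega_1}\Big(h^{4-a}+\ell^{4-a}\psi^4+\ell^{1/4}\int_0^\ell s^{3/4-a}\omega_s^2\,ds\Big),\qquad H=f*G,$$

$$r(y)=\min\Big(\alpha\ell,\ \inf_z\big(H(y+z)^{1/4}+\alpha|z|\big)\Big),\qquad\rho(y,\theta)=\sup_{t\in\mathbb R}e^{-|t|/\ell}r(y+t\theta).$$

Both $r$ and $\rho(\cdot,\theta)$ are $\alpha$-Lipschitz, with $r\le\rho\le\alpha\ell$ and $|\partial_\theta\rho|\le\rho/\ell$.

For $d\ge2$,

$$\sup_te^{-4|t|/\ell}G(x+t\theta)\le|x-(x\cdot\theta)\theta|^{a-d}e^{-3|x|/\ell}.$$

The average of the right-hand side over $\theta$ is at most $CG(x)$, because $\int_0^\pi(\sin\phi)^{a-2}d\phi<\infty$. For $d=1$, the supremum is at most $G(x)$. Convolving with $f$, we get

$$\int\sup_te^{-4|t|/\ell}H(y+t\theta)\,d\theta\le C_2H(y),$$

where $C_2\ge1$ depends only on $d$. For every $z$, we have $\rho(y,\theta)\le\sup_te^{-|t|/\ell}H(y+z+t\theta)^{1/4}+\alpha|z|$. Taking the norm in $L^4(d\theta)$ and then the infimum over $z$ gives $\int\rho^4d\theta\le C_2r^4$. This proves the last condition of (H1).

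**Lower bounds on $r$.** We claim that, for large $\Gamma$, we have on $\Omega$

$$r\ge\max\Big(\frac{\alpha\ell\psi}4,\ \frac h\varepsilon,\ \frac{|u_\ell|}\varepsilon,\ \Big(\frac{|v-v_\ell|}\varepsilon\Big)^{1/2}\Big).\tag{14}$$

Fix $y\in\Omega$ and let $t$ be one of these four numbers. Each is at most $\alpha\ell$. By the definition of $r$, it suffices to show that $H(y+z)\ge c\Gamma t^4$ for all $|z|\le t/\alpha$, and then to take $\Gamma\ge1/c$.

- For the first number, integrate $\ell^{4-a}\psi^4$ over $B(y,\ell)$. There $\psi$ is comparable to $\psi(y)$, and $G(y+z-\cdot)\ge c\ell^{a-d}$.
- For the second, integrate $h^{4-a}$ over $B(y,h(y))$. There $h$ is comparable to $h(y)$, and $G(y+z-\cdot)\ge ch(y)^{a-d}$.
- For the third, use $|u_\ell(y)|^4\le C\ell^{-d}\int_{B(y,\ell)}h^4\le C\ell^{a-d}\int_{B(y,\ell)}h^{4-a}$.

For the fourth number, we may assume $t>h(y)/\varepsilon$, since the second bound is already proved. Then $|u|\le2\varepsilon t$ on $B(y,t/4)$, so $|v-v_{t/4}|(y)\le\varepsilon t^2/2$. It follows that

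$$\frac{\varepsilon t^2}2\le|v_{t/4}-v_\ell|(y)\le2\int_{t/4}^\ell(\eta_s*|\omega_s|)(y)\,ds.$$

By the Cauchy–Schwarz inequality,

$$t^4\le C\ell^{1/4}\int_{t/4}^\ell s^{3/4}(\eta_s*\omega_s^2)(y)\,ds.$$

For $t/4\le s\le\ell$ and $|z|\le t/\alpha$, we have $\eta_s(x)\le Cs^{-a}G(x+z)$. The right-hand side is therefore at most $CH(y+z)/\Gamma$. This proves (14), and with it (H1).

**The corrections.** Let $\tilde\chi=(2\chi-1)_+$ and

$$b=\tilde\chi\,u_\ell,\qquad g=\tilde\chi\,(v-v_\ell).$$

On $\Omega$ we have $1-\tilde\chi\le2\psi$ and $|\nabla\tilde\chi|\le2\psi/\ell$. Also, $|\nabla u_\ell|$ is at most $\varepsilon^3$ times a constant depending only on $d$. Together with (14), this gives (H2) with $C_0$ independent of $\varepsilon$. Furthermore,

$$|u-b-\nabla g|=|(1-\tilde\chi)u-(v-v_\ell)\nabla\tilde\chi|\le C\ell\psi,\qquad|\nabla b|\le|\nabla u_\ell|+C\psi.$$

Proposition 11, the bound $|\partial_\theta\rho|\le\rho/\ell$ and (13) now yield

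$$(\ell^2D_\ell)^2\le C\Big(R^2\ell^2w^2+\|\ell\nabla u_\ell\|_R^2+\ell^2\|\psi\|^2+\ell^{-2}\int r^4\,d\gamma\Big).\tag{15}$$

**Summation.** For $z\in\Omega_1$ we have $|z|\le2/\ell$, and so $\gamma(y)\le\gamma(z)e^{2|y-z|/\ell}$ for all $y$. Consequently $\int r^4d\gamma\le\int H\,d\gamma\le C\ell^a\int f\,d\gamma$, which gives

$$\ell^{-2}\int r^4\,d\gamma\le C\int_{h\le\ell}h^2\Big(\frac h\ell\Big)^{2-a}d\gamma+C\ell^2\|\psi\|^2+C\int_0^\ell\Big(\frac s\ell\Big)^{7/4-a}\|\omega_s\|_R^2\,\frac{ds}s.$$

Neither $h$ nor $\omega_s$ depends on $\ell$, and the exponents $2-a$ and $7/4-a$ are positive. By Lemma 8 and (13), the first and third terms on the right sum to at most $Cw^2$ over the dyadic $\ell\le1/R$. The function $\psi$ does depend on $\ell$, but Lemma 9 gives

$$\sum_\ell\ell^2\|\psi\|^2\le Cw^2+C\sum_\ell\ell^2\,\gamma(h\ge\varepsilon^3\ell/2)\le Cw^2+C\|h\|^2\le Cw^2.$$

Finally, $\sum_{\ell\le1/R}R^2\ell^2\le2$, and the terms $\|\ell\nabla u_\ell\|_R^2$ are summed in (13). Summing (15) therefore gives $\sum(\ell^2D_\ell)^2\le Cw^2$. □
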